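# How Many Thresholds Does a Serverless Autoscaler Need? An Iterated-Logarithm Hierarchy in a Markovian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kambale, Anselmi, Ardagna and Gaujal recently showed how to learn a three-parameter autoscaling policy, made of a reorder threshold, a stock level and an expiration rate. We ask how good the best such policy is, and what further thresholds would buy. We use their Markovian model, with Poisson arrivals of large rate $\lambda$, exponential service and initialization times, and a fixed load below one. Suppose that at most a fraction $\varepsilon$ of the jobs may find no idle instance, where $e^{-c_0\lambda}\le\varepsilon\le1$ for a constant $c_0>0$. With $k$ threshold–stock pairs, we prove that the least mean number of idle and initializing instances is of exact order**

$$\sqrt{\lambda\,\log^{(k)}(\lambda/\varepsilon)}+\log(\lambda/\varepsilon),$$

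**uniformly in $k$. Here $\log^{(k)}$ is the $k$-fold iterated logarithm, truncated below at one. For $\varepsilon\ge e^{-\sqrt\lambda}$, it follows that $\log^*\lambda\pm O(1)$ thresholds are necessary and sufficient to come within a constant factor of the best stationary policy. Over this range, the three-parameter policy loses a factor between orders $\sqrt{\log\lambda}$ and $\lambda^{1/4}$, however it is tuned.**

***Index Terms*—Autoscaling, serverless functions, $(s,S)$ policies, many-server asymptotics, iterated logarithm.**

## I. Introduction

A serverless platform starts and stops function instances as demand changes. Starting an instance takes time, so a job that finds no idle instance suffers a *cold start*. Spare instances prevent cold starts, but they consume energy.

Kambale et al. [1] manage this tradeoff with a rule borrowed from inventory control. When the number of idle instances falls below $\theta_{idle}$, the stock of spare instances is raised to $\theta_{stock}$. Idle instances expire at rate $\theta_{exp}$. They give an online algorithm for tuning the three parameters, and their simulations show large gains over a one-parameter rule [2].

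### A. Contribution

Tuning can only reach the best policy in the chosen family. Since moving from one parameter to three helped so much, we ask: *are three parameters enough, and if not, how many are needed?*

We extend the policy of [1] as follows.

> *Keep $k$ pairs $(s_j,S_j)$. When an arrival leaves fewer than $s_j$ idle instances, raise the stock to $S_j$.*

The case $k=1$ is the original policy. All results below concern the Markovian model of [1], with fixed load $\lambda/N<1$ and large $\lambda$.

- We determine, up to constant factors, the least energy overhead that $k$ thresholds need in order to meet a target $\varepsilon\in[e^{-c_0\lambda},1]$. Each new threshold applies one more logarithm to the factor under the square root (Theorem 1).
- We show that the lower bound survives, up to one logarithm, when the $k$ stock levels are combined with arbitrary state-dependent triggers and expiration rates (Theorem 2).
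- We transfer the result to the cost function of [1]. With the weights used there, the optimally tuned three-parameter policy has excess cost $\Theta(\sqrt{\lambda\log\lambda})$. Two thresholds give $\Theta(\sqrt{\lambda\log\log\lambda})$, and the optimum is $\Theta(\sqrt\lambda)$ (Corollary 2).

### B. Organization

Section II reviews related work. Sections III and IV define the system and the policies. Section V states the main results, and Section VI compares the three-parameter policy with the optimum. Section VII concludes. The main proofs are in Appendices A–C.

## II. Related Work

### A. Review of Autoscaling with Setup Times

The model of [1], [2] builds on the scale-per-request model of Mahmoudi and Khazaei [3]. Server farms with exponential setup times are analyzed in [4], and Williams et al. [5] show that deterministic setup times can behave very differently. Golubchik and Lui [6] bound the performance of multi-threshold queues with hysteresis. Carlsson and Eager [7] compare simple server allocation rules with optimal ones.

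For large systems with a queue at each server, Mukherjee et al. [8] and Anselmi [9] give rules whose delay and relative energy waste vanish in the fluid limit. This is an $o(\lambda)$ guarantee on the overhead.

Closest in spirit is the work of Stolyar and Wang [10]. In an inventory system with exponential lead times, they show that a strong reaction to low stock beats base-stock control by an unbounded factor. We use their idea that many outstanding orders create a strong restoring drift. Their cost does not charge for outstanding orders, whereas initializing instances are charged here.

### B. Positioning of Our Work

The guarantees of [1], [2] concern convergence within a fixed family of policies, and the fluid scale of [8], [9] cannot separate the families studied here. To our knowledge, the order of the optimal cost was not known for any $k$, including $k=1$.

Iterated-logarithm tradeoffs occur elsewhere, for instance in best-arm identification with few rounds of adaptivity [11]. The shared principle is that a rarely reached stage can afford a large effort. Our proofs use standard tools, namely balance equations, test functions and optional stopping.

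## III. System Description

There are $N$ instances, and jobs arrive as a Poisson process of rate $\lambda=\alpha N$. Service times are exponential with rate $1$, and initialization times are exponential with rate $\beta$. The parameters $\alpha\in(0,1)$ and $\beta>0$ are fixed.

The state $(x_1,x_2,x_3,x_4)$ of [1] is written $(I,B,X,Y)$. It counts idle instances, busy instances, initializing instances and waiting jobs. Every waiting job reserves an initializing instance, so $Y\le X$. A waiting job takes the first instance that becomes available, so $IY=0$. We also use:

- $Q=B+Y$, the number of jobs;
- $M=I+B$, the number of warm instances;
- $Z=I-Y=M-Q$, the net idle count;
- $R=Z+X\ge0$, the *stock* of idle and unreserved initializing instances;
- $U=M+X=Q+R\le N$, the number of instances that are not cold.

The transitions are as follows.

| Event | Rate | $Q$ | $M$ | $X$ | $Z$ | $R$ |
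|---|---|---|---|---|---|---|
| accepted arrival | $\lambda\mathbb 1_{\{Q<N\}}$ | $+1$ | $0$ | $0$ | $-1$ | $-1$ |
| departure | $B$ | $-1$ | $0$ | $0$ | $+1$ | $+1$ |
| completed initialization | $\beta X$ | $0$ | $+1$ | $-1$ | $+1$ | $0$ |
| expiration | $\nu$ | $0$ | $-1$ | $0$ | $-1$ | $-1$ |

Each accepted arrival is immediately followed by the *launch* of some number of cold instances, possibly zero. That number is added to $X$, $R$ and $U$.

A *policy* specifies two things. The first is the number launched, as a possibly randomized function of the state that preserves $R\ge0$ and $U\le N$. The second is the expiration rate $\nu$, a function of the state that vanishes when $I=0$.

Unless an initial state is given, $\mathbb P$ and $\mathbb E$ refer to a stationary regime (any one, if there are several). The *overhead* and the *miss probability* are

$$H=\mathbb E[I+X],\qquad p=\mathbb P(I=0).$$

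Because arrivals are Poisson, $p$ is the fraction of jobs that wait or are rejected.

## IV. Auto-scaling Policy

**Policy 1 ($k$-threshold policy).** The parameters are $\theta>0$, thresholds $s_1,\dots,s_k\ge0$, and stock levels $0\le S_1\le\dots\le S_k$. Each idle instance expires at rate $\theta$, so $\nu=\theta I$. At each accepted arrival, once the job has been assigned or queued:

1. Round each $s_j$ and $S_j$ at random to its floor or ceiling, obtaining $\hat s_j$ and $\hat S_j$.
2. If the job found no idle instance, launch $1+\hat S_1$ instances.
3. For $j=1,\dots,k$ in turn, if $I<\hat s_j$, launch $(\hat S_j-R)^+$ instances.

Every launch is truncated to the number of cold instances.

**Remark 1.** *For $k=1$, step 3 does nothing when step 2 applies. We then recover the policy of [1], with $(\theta_{idle},\theta_{stock},\theta_{exp})=(s_1,S_1,\theta)$. Following rule A3 and the cost function of [1], a job is rejected only when $Q=N$. The rounding probabilities play no role in our results.*

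We also consider a larger class. A policy is a *$k$-level policy* if, for some $S_1,\dots,S_k\ge0$, it has the following two properties.

- A job that finds no idle instance causes at least one launch, provided a cold instance exists.
- Any other arrival either launches nothing or raises $R$ to $\min\{\sigma,N-Q\}$, for some *level* $\sigma\in\bigcup_j\{\lfloor S_j\rfloor,\lceil S_j\rceil\}$.

The choice of when to launch, the choice of level, and the expiration rate are unrestricted. Every $k$-threshold policy is a $k$-level policy.

## V. The Threshold Hierarchy

### A. Optimization Problem

Let $H_k(\lambda,\varepsilon)$ be the infimum of $H$ over $k$-threshold policies with $p\le\varepsilon$. Let $H_*(\lambda,\varepsilon)$ be the infimum over all policies with $p\le\varepsilon$. For $x\ge1$, define

$$L_0(x)=x,\qquad L_k(x)=\max\{1,\log L_{k-1}(x)\},\qquad \log^*x=\min\{k:L_k(x)=1\}.$$

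We write $\Lambda=\lambda/\varepsilon$ and $L_k=L_k(\Lambda)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$ and $\beta$, and $\asymp$ means equality up to such constants.

### B. Main Results

**Theorem 1.** *There are $c_0,\lambda_0>0$, depending only on $\alpha$ and $\beta$, such that for all $\lambda\ge\lambda_0$, all $\varepsilon\in[e^{-c_0\lambda},1]$ and all $k\ge1$,*

$$H_k(\lambda,\varepsilon)\asymp\sqrt{\lambda L_k}+\log\Lambda. \tag{1}$$

**Theorem 2.** *Let $\lambda$ and $\varepsilon$ be as in Theorem 1, and consider a policy with $p\le\varepsilon$.*

*(a) Its overhead satisfies $H\ge c(\sqrt\lambda+\log\Lambda)$.*

*(b) If it is a $k$-level policy, then also $H\ge c\sqrt{\lambda L_{k+1}}$.*

Some restriction of the form $\varepsilon\ge e^{-c_0\lambda}$ is unavoidable. By Lemma 1(i) below, $p$ is at least the Erlang loss probability of $N$ servers.

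### C. The Mechanism

This subsection is informal. A stock of size $S$ that is still initializing pushes $Z$ upward at a speed of order $S$. The net idle count then falls a further distance $d$ with probability about $e^{-cSd/\lambda}$.

A second threshold placed at that depth is rarely reached. It can therefore order exponentially more at no extra average cost. The same holds for a third threshold, and so on, which makes the stock levels grow like a tower. The lower bound shows that they cannot grow faster.

## VI. Comparison with the Three-Parameter Policy

### A. Number of Thresholds

**Corollary 1.** *Under the assumptions of Theorem 1, $H_*\asymp\sqrt\lambda+\log\Lambda$. If $\varepsilon\ge e^{-\sqrt\lambda}$, then $H_k/H_*\asymp\sqrt{L_k}$. In that range, $\log^*\lambda+1$ thresholds come within a constant factor of $H_*$. Conversely, a $k$-level policy with $p\le\varepsilon$ and $H\le DH_*$ has $k\ge\log^*\lambda-O_D(1)$.*

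*Proof.* The first claim follows from Theorem 2(a) and from (1) with $k=\log^*\Lambda$. If $\varepsilon\ge e^{-\sqrt\lambda}$, then $\log\Lambda\le2\sqrt\lambda$ and $\log^*\lambda\le\log^*\Lambda\le\log^*\lambda+1$. This gives the next two claims. Finally, $H\le DH_*$ implies $L_{k+1}\le CD^2$ by Theorem 2(b). Hence $\log^*\Lambda\le k+1+\log^*(CD^2)$. ∎

Table I lists two cases.

| Target | $k=1$ (policy of [1]) | $k=2$ | All policies |
|---|---|---|---|
| $\varepsilon=\lambda^{-a}$, fixed $a\ge0$ | $\sqrt{\lambda\log\lambda}$ | $\sqrt{\lambda\log\log\lambda}$ | $\sqrt\lambda$ |
| $\varepsilon=e^{-\sqrt\lambda}$ | $\lambda^{3/4}$ | $\sqrt{\lambda\log\lambda}$ | $\sqrt\lambda$ |

*Table I: Order of the optimal overhead as $\lambda\to\infty$.*

### B. Weighted Cost

The objective of [1] is

$$J=\mathbb E\big[w_1I+w_2B+w_3X+w_4Y+w_{rej}\mathbb 1_{\{Q=N\}}\big].$$

We call $J-w_2\lambda$ the *excess cost*. In this subsection, constants may also depend on $w_1,w_2,w_3>0$.

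**Corollary 2.** *Let $\lambda$ be large. Assume $\max\{1,2w_2\}\le w_4\le e^{c_0\lambda/2}$ and $w_4\le w_{rej}\le Nw_4$. Uniformly in $k$, $w_4$ and $w_{rej}$, the infimum of the excess cost over $k$-threshold policies is of order*

$$\sqrt{\lambda L_k(\lambda w_4)}+\log(\lambda w_4).$$

*Over all policies, it is of order $\sqrt\lambda+\log(\lambda w_4)$.*

*Proof.* Changing $L_1$ by a factor $D\ge1$ changes each $L_k$ by at most the same factor. So it suffices to work with some $\varepsilon$ for which $\log\Lambda\asymp\log(\lambda w_4)$.

For the upper bounds, take $\varepsilon=1/(2Nw_4)$. Since $\mathbb EB\le\lambda$, the excess cost is at most $CH+(Nw_4+w_{rej})p\le CH+1$.

For the lower bounds, let $\Delta$ be the excess cost. We may assume $\Delta\le\lambda$. Lemma 1(i) gives $\mathbb EQ\ge\lambda-1$, so

$$\Delta+w_2\ge w_1\mathbb EI+w_3\mathbb EX+\tfrac12w_4\mathbb EY+w_4\mathbb P(Q=N).$$

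The balance equation (2) below gives $\mathbb P(Z=0,Q<N)\le C\,\mathbb P(Y>0)$. Hence $p\le\varepsilon:=\min\{1,C\lambda/w_4\}$, and Theorems 1 and 2(a) apply. ∎

The default weights of [1], namely $(2,1,5,100,200)$, satisfy these conditions.

**Remark 2.** *For fixed weights, the factor $\sqrt{\log\lambda}$ comes from a rule of [1]: every waiting job launches an instance. Emptying the pool therefore causes a burst of at least order $\lambda^{2/3}$ launches in expectation (Lemma 3(ii)). An ordinary queue, in which waiting launches nothing, is outside the model. For $\varepsilon\le\lambda^{-2}$, the proofs do not use this burst.*

## VII. Conclusion

In the Markovian model of [1], each additional threshold applies one more logarithm to the factor under the square root. For targets $\varepsilon\ge e^{-\sqrt\lambda}$, no fixed number of thresholds is order-optimal, but $\log^*\lambda+1$ are. A second threshold adds only two parameters, so it is a natural candidate for the vector-valued learning scheme of [1].

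Our results give orders of growth, not sharp constants, and they do not quantify the gain at the size $N=50$ simulated in [1]. The upper bound relies on exponential initialization times. Other distributions, and the convergence of learning for the extended family, are not treated here.

## Appendix A. Bounds Valid for Every Policy

Throughout the appendices, $\lambda$ is large and $c_0\le1/2$, so that $\log\Lambda\le2c_0\lambda\le\lambda$. Write $a(z)=\mathbb P(Z=z)$.

Balancing the flow across each cut of $Z$ gives

$$\mathbb E[\lambda\mathbb 1_{\{Q<N\}}+\nu;\,Z=z+1]=\mathbb E[B+\beta X;\,Z=z]. \tag{2}$$

Balancing $X$ and $M$ shows that the mean launch rate equals $\beta\,\mathbb EX=\mathbb E\nu$. Balancing $Q$ gives $\mathbb EB\le\lambda$.

**Lemma 1.** *Under every policy:*

*(i) $Q$ stochastically dominates a Poisson$(\lambda)$ variable conditioned to be at most $N$. In particular, $\mathbb EQ\ge\lambda-1$, and $\mathbb P(Q\le\lambda-t)\le2e^{-t^2/(2\lambda)}$ for $t\ge0$.*

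*(ii) $\mathbb E|Q-\lambda|$ and $\mathbb E(B-\lambda)^+$ are at most $C\sqrt\lambda+\mathbb EY$.*

*(iii) $a(z)\le C(\sqrt\lambda+H)/\lambda$ for every $z$.*

*(iv) $\mathbb P(Z\le z)\le p\,e^{Cz}$ for $z\ge0$.*

*Proof.* (i) For $q<N$,

$$\lambda\mathbb P(Q=q)=\mathbb E[B;Q=q+1]\le(q+1)\mathbb P(Q=q+1).$$

So the likelihood ratio of $Q$ to the Poisson law is nondecreasing on $\{0,\dots,N\}$, which gives the domination. The other claims are standard Poisson bounds.

(ii) By (i), $\mathbb E(\lambda-Q)^+\le C\sqrt\lambda$. Since $\mathbb EB\le\lambda$, we have $\mathbb E(Q-\lambda)\le\mathbb EY$, which gives the first bound. Likewise,

$$\mathbb E(B-\lambda)^+\le\mathbb E(\lambda-B)^+\le\mathbb E(\lambda-Q)^++\mathbb EY.$$

(iii) By (2),

$$a(z+1)-a(z)\le\mathbb P(Z=z+1,Q=N)+\lambda^{-1}\mathbb E[(B-\lambda)^++\beta X;\,Z=z].$$

Sum over $z$. Then use (ii), together with $\mathbb EY\le H$ and $\mathbb P(Q=N)\le\mathbb E|Q-\lambda|/(N-\lambda)$.

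(iv) Put $\Gamma=\max\{1,\beta\}/\alpha>1$, so that $B+\beta X\le\Gamma\lambda$. If $Z\ge1$, then $Q<N$. Thus (2) gives $a(z+1)\le\Gamma a(z)$ for $z\ge0$, and $\mathbb P(Z\le z)\le p(1+z\Gamma^z)$. ∎

**Proof of Theorem 2(a).** Since $|Z|\le I+X$, Markov's inequality gives $\mathbb P(|Z|\le2H)\ge1/2$. By (iii), $(4H+1)(\sqrt\lambda+H)\ge c\lambda$, so $H\ge c\sqrt\lambda$. By (iv), $\varepsilon e^{CH}\ge1/2$. Together these give $H\ge c(\sqrt\lambda+\log\Lambda)$. ∎

## Appendix B. Upper Bound in Theorem 1

### A. Choice of Parameters

Repeating a pair $(s_j,S_j)$ does not change a policy with integer parameters. We may therefore replace $k$ by the largest $k'\le k$ with $L_{k'-1}\ge e$. This changes $L_k$ by at most a factor $e$.

Put $\ell_j=L_{k+1-j}$ for $1\le j\le k$. Then

$$\ell_1=L_k\ge1,\qquad \ell_{j+1}=e^{\ell_j},\qquad \ell_k=\log\Lambda,\qquad \ell_j\ge2^{j-1}\ell_1.$$

Also $\ell_j\le\log\lambda$ for $j<k$, and $k\le C\log\lambda$.

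Let $h=\sqrt{\lambda\ell_1}+\ell_k$, which is the target overhead. Let $A\ge1$ be a constant, fixed below. Take $\theta=\min\{1,\beta\}$ and

$$d_j=\lceil Ah2^{-j}\rceil\ \ (j<k),\qquad d_k=\lceil Ah\rceil,\qquad s_j=4(d_j+\dots+d_k),$$

$$S_j=\min\big\{\lceil50Ah\,\ell_j^2/\ell_1^2\rceil,\ \lfloor N-\lambda\rfloor\big\}.$$

Given $A$, choose $c_0$ so small that $50Ah\le\lfloor N-\lambda\rfloor$. For large $\lambda$ we have $s_1\le9Ah$, and hence $S_j\ge5s_1$ for every $j$. Moreover,

$$d_j\ge A\max\{\ell_j,\log\lambda\},\qquad S_jd_j/\lambda\ge cA\ell_j. \tag{3}$$

The first inequality is immediate for $j=k$. For $j<k$, it follows from $d_j\ge A\sqrt\lambda/(2\ell_j)$ and $\ell_j\le\log\lambda$.

If $S_j=\lfloor N-\lambda\rfloor$, the second inequality follows from the first. Otherwise $h^2\ge\lambda\ell_1$ gives

$$S_jd_j/\lambda\ge50A^2\ell_j^2/(2^j\ell_1)\ge25A^2\ell_j.$$

### B. Deep Thresholds Are Rarely Reached

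In this subsection, constants do not depend on $A$. Fix $j$, and write $s,S,d$ for $s_j,S_j,d_j$.

Consider the stationary process at time $0$. Let $\mathcal E$ be the event that at least $d$ expirations have occurred since the last arrival. Expirations can be obtained by thinning a Poisson process of rate $\theta N$ that is independent of the arrivals. Hence

$$\mathbb P(\mathcal E)\le\Big(\frac{\theta N}{\lambda+\theta N}\Big)^d\le e^{-cd}.$$

Suppose that $0\le Z\le s-d$ and that $\mathcal E$ fails. Just after the last arrival we had $Z<s$, and therefore $U\ge\min\{Q+S,N\}$. This also holds if that arrival was rejected. Since then, $Q$ has not increased and $U$ has dropped by less than $d$.

Put $q=Q-\lambda$, which equals $B-\lambda$ here. Since $S\le N-\lambda$ and $d+s\le S/4$,

$$q+X=U-\lambda-I\ge\min\{q+S,N-\lambda\}-d-s\ge\tfrac34S-q^-.$$

Because $\theta=\min\{1,\beta\}$, it follows that

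$$B+\beta X-\lambda\ge\theta(q+X)+(1-\theta)q\ge\tfrac34\theta S-q^-.$$

Thus, on the whole event $\{0\le Z\le s-d\}$,

$$B+\beta X\ge\lambda+\tfrac12\theta S-\xi,\qquad \xi:=(\lambda-\tfrac14\theta S-Q)^++N\mathbb 1_{\mathcal E}.$$

Insert this in (2), and use $z+1\le S/4$. For $0\le z\le s-d$ we obtain

$$a(z)\le\varrho\,a(z+1)+\lambda^{-1}\mathbb E[\xi;Z=z],\qquad \varrho=\frac{\lambda+\theta S/4}{\lambda+\theta S/2}\le1-\frac{cS}{\lambda}.$$

Iterate $d$ times, and sum over $0\le z\le s-2d$. By Lemma 1(i), $\mathbb E\xi\le C\sqrt\lambda\,e^{-cS^2/\lambda}+Ne^{-cd}$. Since $S\ge\max\{d,\sqrt\lambda\}$,

$$\mathbb P(0\le Z\le s-2d)\le\varrho^d+\frac{C\,\mathbb E\xi}{S}\le Ce^{-cSd/\lambda}+C\lambda e^{-cd}.$$

By (3), we can now fix $A$ so that the right side is at most $e^{-10\ell_j}$ for every $j$. In particular, $a(0)\le\Lambda^{-10}$.

To bound $\mathbb P(Z<0)$, consider the function $(N+1-M)\mathbb 1_{\{Z<0\}}$. It increases only at arrivals that find $Z=0$, and then by at most $N+1$. While $Z<0$, initializations complete at rate at least $\beta$, and each one decreases the function by at least one. Hence $\beta\,\mathbb P(Z<0)\le\lambda(N+1)a(0)$. We conclude that

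$$p\le\Lambda^{-7}\le\varepsilon,\qquad \mathbb P(Z\le s_j-2d_j)\le2e^{-7\ell_j}. \tag{4}$$

### C. Deep Thresholds Launch Few Instances

Let $r_0$ be the mean number of instances launched per unit time at arrivals that find no idle instance. By (4), $r_0\le\lambda Np\le1$. Let $r_j$ be the corresponding rate at the other arrivals for which $j$ is the largest index with $I<s_j$.

Fix $j\ge2$, and now write $S=S_j$ and $d=d_{j-1}\le S$. Define

$$F=\varphi(R)\chi(Z),\qquad \varphi(r)=\big((2S-r)^+\big)^2.$$

Here $\chi$ is smooth and nonincreasing, equals $1$ on $(-\infty,s_j]$, and equals $0$ on $[s_j+d,\infty)$. We choose it with $|\chi'|\le C/d$ and $|\chi''|\le C/d^2$.

Launches and completed initializations never increase $F$. Each instance counted in $r_j$ decreases $F$ by at least $2S$.

The remaining transitions move $(R,Z)$ by $\pm(1,1)$. On $[-1,1]$, the function $g(t)=\varphi(R+t)\chi(Z+t)$ satisfies $0\le-g'\le CS^2/d$, and $g'$ is $CS^2/d^2$-Lipschitz. It vanishes unless $Z\le s_j+d$, in which case $I\le s_1\le Ch$. These transitions therefore contribute to the drift of $F$ at most

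$$(\lambda+\theta I)\big(g(-1)-g(0)\big)+B\big(g(1)-g(0)\big)\le CS^2\Big(\frac{(\lambda-B)^++h}{d}+\frac{\lambda}{d^2}\Big)\mathbb 1_{\{Z\le s_j+d\}}.$$

By Lemma 1(i) and (4), $\mathbb E[((\lambda-B)^+)^2]\le C\lambda+2N^2p\le C\lambda$. Also $s_j+d\le s_{j-1}-2d_{j-1}$. The mean drift of $F$ is zero, so the Cauchy–Schwarz inequality and (4) give

$$r_j\le CS\Big(\frac hd+\frac{\lambda}{d^2}\Big)e^{-3\ell_{j-1}}\le Ch\,\ell_{j-1}^2e^{-\ell_{j-1}}.$$

The last step uses $S\le Ch\,e^{2\ell_{j-1}}$ and $\sqrt\lambda/d\le h/d\le2\ell_{j-1}$. Since $\ell_j\ge2^{j-1}$, we obtain, uniformly in $k$,

$$r_0+\sum_{j\ge2}r_j\le Ch. \tag{5}$$

### D. The Overhead

Let $\psi$ vanish on $(-\infty,S_1]$. Let its derivative rise linearly from $0$ to $1$ on $[S_1,2S_1]$ and equal $1$ afterwards.

The launches counted in $r_1$ end with $R\le S_1$, so they leave $\psi(R)$ unchanged. Any other launch increases $\psi(R)$ by at most its size. When $Q=N$, we have $R=0$ and $\psi'(R)=0$. Stationarity of $\psi(R)$ therefore gives

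$$0\le\mathbb E[\psi'(R)(B-\lambda-\theta I)]+\frac{C\lambda}{S_1}+r_0+\sum_{j\ge2}r_j.$$

By Lemma 1(ii), (4) and (5), this yields $\theta\,\mathbb E[I;R\ge2S_1]\le Ch$. Since $I\le R$, we get $\mathbb EI\le2S_1+Ch\le Ch$. Finally $\beta\,\mathbb EX=\theta\,\mathbb EI$, so $H\le Ch$. ∎

## Appendix C. Lower Bounds

Fix a $k$-level policy with $p\le\varepsilon$. Put $b=4+3\beta$. Choose a constant $\eta>0$ with $4b\eta\le1$ and $b\eta\lambda\le(N-\lambda)/2$.

### A. Draining the Pool

For $\sqrt\lambda\le K\le\eta\lambda$, let $\tau$ be the first time at which

$$Z\le0,\quad\text{or}\quad X>K,\quad\text{or}\quad Z>3K,\quad\text{or}\quad M>\lambda+(2+2\beta)K.$$

Define the events

$$\mathcal A=\{\tau\le1,\ X(\tau)>K\},\qquad \mathcal B=\{\tau\le1,\ Z(\tau)\le0,\ X(\tau)\le K\}.$$

**Lemma 2.** *Let $0<z\le K$. From any state with $Z\le z$, $X\le K$ and $M\le\lambda+K$, the event $\mathcal A\cup\mathcal B$ has probability at least $\frac12e^{-2bKz/\lambda}$.*

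*Proof.* If $Z\le0$ initially, then $\mathcal B$ holds. Otherwise put $\gamma=2bK/\lambda\le1/2$ and $f=e^{-\gamma Z}$.

Before $\tau$, the process $Z$ steps down at rate at least $\lambda$ and up at rate at most $\lambda+bK$. So the drift of $f$ is at least $f$ times

$$\lambda(e^\gamma-1)-(\lambda+bK)(1-e^{-\gamma})\ge\lambda\gamma^2-bK\gamma=bK\gamma\ge4K\gamma.$$

Hence $e^{-4K\gamma t}f$, stopped at $\tau\wedge1$, is a submartingale bounded by one.

Before $\tau$, the count $M$ increases at rate at most $\beta K$. A Chernoff bound shows that stopping through $M$ by time $1$ has probability at most $e^{-K}$. Optional stopping then gives

$$e^{-\gamma z}\le\Pr(\mathcal A\cup\mathcal B)+e^{-3K\gamma}+e^{-K}+e^{-4K\gamma}.$$

We have $K\gamma\ge8$ and $\gamma z\le K\gamma\le K/2$. So each of the last three terms is at most $e^{-\gamma z}/6$. ∎

On $\mathcal B$, the state at time $\tau$ satisfies the hypotheses of the next lemma.

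**Lemma 3.** *Start from a state with $Z\le0$, $X\le K$ and $U\le\lambda+bK$. During the next unit of time:*

*(i) the expected time spent with $I=0$ is at least $c/\lambda$;*

*(ii) if $K\le\lambda^{2/3}$, the expected number of instances launched is at least $c\lambda^{2/3}$.*

*Proof.* (i) No expiration is possible in the initial state, so its total exit rate is at most $C\lambda$.

(ii) Put $n=\lambda^{2/3}/3$ and $t_0=\lambda^{-1/3}$. Until $n$ instances have been launched, we have $U<N$ and $B+\beta X\le\lambda+C\lambda^{2/3}$. During that period, every arrival is accepted, and every arrival that finds $Z\le0$ launches an instance.

By thinning, we may arrange that $Z(t)\le\Pi_1(t)-\Pi_0(t)$ during that period. Here $\Pi_0$ is the arrival process, and $\Pi_1$ is an independent Poisson process of rate $\lambda+C\lambda^{2/3}$.

The process $\lambda^{-1/3}(\Pi_1-\Pi_0)(t_0\,\cdot)$ converges weakly to a Brownian motion with constant drift. So with probability bounded away from zero, $\Pi_1-\Pi_0$ is negative throughout $[t_0/2,t_0]$. With probability tending to one, $\Pi_0$ has more than $n$ points in that interval. When both events occur, at least $n$ instances are launched by time $t_0$. ∎

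### B. Consecutive Levels Cannot Be Far Apart

By Theorem 2(a) and Lemma 1(ii), there is a constant $C_0\ge1$ such that $K_0=C_0H$ satisfies $K_0\ge\sqrt\lambda+\log\Lambda$ and

$$\mathbb P(G)\ge\tfrac34,\qquad G:=\{I+X+|Q-\lambda|\le K_0\}.$$

On $G$, each of $|Z|$, $X$, $R$, $|M-\lambda|$ and $|U-\lambda|$ is at most $K_0$.

Put $u=K_0^2/\lambda\ge1$. We must prove $u\ge cL_{k+1}$ for $k$-level policies, and $u\ge cL_k$ for $k$-threshold policies. We distinguish two regimes.

- **Regime 1: $\varepsilon\le\lambda^{-2}$.** Put $K_{\max}=\eta\lambda$. We may assume $K_0\le\eta'\lambda$, for a sufficiently small constant $\eta'$.
- **Regime 2: $\varepsilon>\lambda^{-2}$.** Put $K_{\max}=\lambda^{2/3}$. We may assume $K_0\le\lambda^{0.55}$.

If the stated assumption fails, then $u\ge c\log\Lambda$, which implies both claims.

Let $c_*=\min\{\eta,1/(120b)\}$ and $K_*=c_*\lambda\log\Lambda/K_0$. In both regimes, $K_*\le K_{\max}<(N-\lambda)/2$. Let $m(K)$ be the number of indices $j$ with $\lceil S_j\rceil>K$.

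**Lemma 4.** *Suppose that $K_0\le K\le K_{\max}$, $0<z\le K_0$, $\mathbb P(G,Z\le z)\ge1/2$ and $Kz\le c_*\lambda\log\Lambda$. Then $m(K)\ge1$. Moreover, there is $K'>K$ with*

$$K'\le5K+8\beta He^{2bKz/\lambda}, \tag{6}$$

*such that either $K'>K_*$ or $m(K')\le m(K)-1$.*

*Proof.* Run the stationary process. Restrict $\mathcal A$ and $\mathcal B$ to the event that the initial state lies in $G\cap\{Z\le z\}$. By Lemma 2,

$$\mathbb P(\mathcal A\cup\mathcal B)\ge\tfrac14e^{-2bKz/\lambda}\ge\tfrac14\Lambda^{-1/60}.$$

During $[0,2]$, the expected time with $I=0$ is $2p$, and the expected number of instances launched is at most $2\beta H$. Apply Lemma 3 at time $\tau$, using the strong Markov property.

- In Regime 1, part (i) gives $\mathbb P(\mathcal B)\le C\lambda\varepsilon\le C\Lambda^{-1/3}$.
- In Regime 2, part (ii) gives $\mathbb P(\mathcal B)\le CH\lambda^{-2/3}\le\lambda^{-1/10}$, and $\Lambda\le\lambda^3$.

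In both cases $\mathbb P(\mathcal B)\le\Lambda^{-1/30}$. Therefore $\mathbb P(\mathcal A)\ge\frac18e^{-2bKz/\lambda}$.

On $\mathcal A$, a launch takes place at time $\tau$, at an arrival that finds an idle instance. It ends with $R\ge X>K$, so it uses a level above $K$. In particular, $m(K)\ge1$. Let $\sigma$ be the smallest level above $K$, and put

$$K'=1+\min\{\sigma,(N-\lambda)/2\}.$$

Just before the launch, $R\le4K$ and $N-U\ge(N-\lambda)/2$. So at least $K'-1-4K$ instances are launched. The expected number launched in $[0,1]$ is at most $\beta H$, and (6) follows.

Finally, either $K'>(N-\lambda)/2>K_*$, or $K'=\sigma+1$. In the latter case, $K<\lceil S_j\rceil\le K'$ for the index $j$ that provides $\sigma$. ∎

**Lemma 5.** *There is a constant $D$ with the following property. Let $K\ge K_0$, and let $m\ge0$ be an integer. If $K>K_*$ or $m(K)\le m$, then $DKK_0/\lambda\ge L_{m+1}$.*

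*Proof.* Put $y=KK_0/\lambda\ge u\ge1$. If $K>K_*$, then $y\ge c_*L_1$, so any $D\ge1/c_*$ works.

Otherwise, Lemma 4 applies with $z=K_0$. It shows that $m\ge1$, which settles the case $m=0$. It also provides $K'$ with

$$y':=K'K_0/\lambda\le5y+8\beta ue^{2by}\le e^{Cy}.$$

Choose $D\ge1/c_*$ so that $De^{Cy}\le e^{Dy}$ for all $y\ge1$. By induction on $m$, we have $e^{Dy}\ge Dy'\ge L_m$. Since also $Dy\ge1$, we get $Dy\ge L_{m+1}$. ∎

**Proof of Theorem 2(b).** Apply Lemma 5 with $K=K_0$ and $m=k$. ∎

### C. The First Level of a Threshold Policy

Now let the policy be a $k$-threshold policy. It remains to gain one logarithm. The next lemma shows that a large first level forces a low idle count, whatever the value of $\theta$.

**Lemma 6.** *Suppose that $S_1>50K_0$. Put $\bar S=\min\{\lfloor S_1\rfloor,(N-\lambda)/2\}$ and $z=48K_0^2/\bar S$. Then $z\le K_0$, $\mathbb P(G,Z\le z)\ge1/2$, and $\bar S\le CK_0^3/\lambda$.*

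*Proof.* For small $\eta'$ we have $\bar S\ge49K_0$, so $z\le K_0$.

We first show that every $s_j$ is at most $K_0+1$. Otherwise, every arrival that finds the state in $G$ would launch an instance. This would give $\beta H\ge3\lambda/4$, which contradicts $H\le\eta'\lambda$.

Consequently, just after an arrival at which instances are launched, $I\le K_0+2$, and one of the following holds.

- $R\ge\bar S$. Then $X\ge\bar S-K_0-2$, and reaching $G$ takes at least $\bar S/2$ completed initializations.
- $U=N$. Then reaching $G$ takes at least $N-\lambda-K_0\ge\bar S/2$ expirations.

Cut a time interval $[0,T]$ at these arrivals. Apart from the first piece, each piece that visits $G$ contains at least $\bar S/2$ completed initializations and expirations in total.

Within a piece, $U$ never increases, and it drops by one at each expiration. Since $|U-\lambda|\le K_0$ on $G$, a piece contains at most $3K_0$ expirations from states in $G$. Take expectations, divide by $T$, and let $T\to\infty$. This gives

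$$\theta\,\mathbb E[I;G]\le\frac{6K_0}{\bar S}\big(\beta\,\mathbb EX+\theta\,\mathbb EI\big)=\frac{12K_0}{\bar S}\,\theta\,\mathbb EI.$$

The factor $\theta$ cancels, and so $\mathbb E[I;G]\le z/4$. Markov's inequality yields $\mathbb P(G,Z\le z)\ge1/2$.

Every arrival that finds the state in $G\cap\{Z\le0\}$ launches an instance. That set therefore has probability at most $\beta H/\lambda\le1/4$. By Lemma 1(iii),

$$\tfrac14\le\mathbb P(1\le Z\le z)\le CzK_0/\lambda,$$

which is the last claim. ∎

**Proof of the lower bound in Theorem 1.** In view of Theorem 2(a), it suffices to show that $u\ge cL_k$.

If $S_1\le50K_0$, apply Lemma 5 with $K=50K_0+1$ and $m=k-1$.

Otherwise, take $\bar S$ and $z$ from Lemma 6, and put $K=\bar S+1$. Then $Kz\le96u\lambda$ and $KK_0/\lambda\le Cu^2$. There are three cases.

1. *$K>K_{\max}$.* This cannot happen in Regime 2, where $\bar S\le C\lambda^{0.65}$. In Regime 1, it implies $z\le Cu$. Lemma 1(iv) then gives $1/2\le\varepsilon e^{Cu}$. Since $\log\Lambda\le\frac32\log(1/\varepsilon)$ in this regime, $u\ge cL_1\ge cL_k$.

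2. *$96u>c_*\log\Lambda$.* Then $u\ge cL_1\ge cL_k$ directly.

3. *Neither holds.* Then $K=\lfloor S_1\rfloor+1$, so $m(K)\le k-1$, and Lemma 4 applies. It shows that $k\ge2$. It also provides $K'$ with $K'K_0/\lambda\le e^{Cu}$, such that $K'>K_*$ or $m(K')\le k-2$. Lemma 5 gives $De^{Cu}\ge L_{k-1}$. Since $u\ge1$, we conclude that $u\ge cL_k$. ∎
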